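# Parallel trends under stationary shocks: a sharp lower bound on foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a given selection mechanism delivers parallel trends for every stationary process of shocks. We work in the two-way model, with a fixed mechanism that depends on the fixed effect, finitely many shocks, and independent noise. With $T\ge3$ periods, a mechanism that responds to the shocks can guarantee parallel trends in all periods only if it uses shocks dated after the panel ends. It must look $T-2$ periods beyond the end if the shocks range over a bounded interval, and $T-1$ periods if they range over the real line. Both bounds are attained. No finite foresight suffices for monotone or deterministic mechanisms. With two periods and no foresight beyond the panel, we characterize all exceptions. When units respond only to pre-treatment shocks and these range over the real line, no fixed reweighting of the pre-treatment periods restores the guarantee.

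**Keywords:** difference-in-differences, fixed effects, foresight, pre-trends, selection mechanism, stationarity

**JEL Codes:** C21, C23

> *…outside of a few special cases, to justify the conventional parallel trends assumption, one needs to assume that the treatment is unrelated to time-varying components of the outcomes.*
> — Arkhangelsky and Imbens (2023)

## 1 Introduction

This paper studies how much selection on time-varying unobservables a difference-in-differences (DiD) design can tolerate when the shocks are stationary.

Ghanem, Sant'Anna, and Wüthrich (2022), henceforth GSW, characterize the distributions under which parallel trends holds for *all* selection mechanisms based on a given information set. If units select on fixed effects, stationarity is enough. If they also select on pre-treatment shocks, outcomes must follow a martingale. When these conditions fail, GSW conclude that *some* mechanism violates parallel trends.

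This leaves room for improvement. There could be a useful subclass of mechanisms that respond to shocks and for which stationarity is still enough. GSW find such a subclass, the symmetric mechanisms, when the shocks are exchangeable. We ask whether even a single mechanism works when the shocks are only known to be stationary.

We consider the two-way model and a fixed mechanism that depends on finitely many shocks. We call it *robust* if trends are parallel in all $T$ periods under every stationary shock process. Its *foresight* $h$ is the number of periods after $T$ whose shocks it may use. The information sets in GSW stop at the last period, which corresponds to $h\le0$. The table gives the least foresight at which a robust mechanism can respond to shocks. The lower bounds allow any finite memory of the past.

| Mechanisms and range of the shocks | $T=2$ | $T\ge3$ |
|---|---|---|
| All mechanisms, bounded interval | $0$ | $T-2$ |
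| All mechanisms, real line | $0$ | $T-1$ |
| Monotone mechanisms, either range | $0$ | impossible |
| Deterministic mechanisms, either range | impossible | impossible |

In a ten-year panel, for example, a robust mechanism either selects on fixed effects or uses information about a shock in year eighteen or later. Below the threshold, every mechanism that responds to shocks fails, and it fails under a process arbitrarily close to an i.i.d. one. At the threshold, we construct mechanisms that never fail.

The threshold has a simple source. Slide the $T$-period window along a unit's history and add up the trends, weighted by the probability of treatment. Robustness forces this running imbalance to be a function of nearby shocks. The imbalance has $T-1$ coordinates and each window offers one probability to adjust. An exact correction therefore has to be planned about $T$ windows ahead.

We obtain two further results when units use only pre-treatment shocks. If the shocks range over the real line, neither fixed time weights nor parallel pre-trends protect against bias. For bounded shocks, we give a lower bound on the worst-case bias that is sharp up to a constant factor.

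### 1.1 Related literature

Our first contribution is to the literature on selection and parallel trends. The closest results are Theorem 3.1 and Appendix C of GSW, and the extension to pre-trends in Ghanem, Sant'Anna, and Wüthrich (2026). Their necessary conditions require parallel trends for a whole class of mechanisms, whereas ours apply to one mechanism at a time. To our recollection, an earlier draft of GSW also treats a fixed mechanism under a complete family of distributions, where parallel trends forces random assignment. Stationary distributions are not a complete family, and the exceptions in the table arise for that reason.

Marx, Tamer, and Tang (2024) examine specific models of dynamic choice. Renson, Dukes, and Shahn (2025) argue against selection on pre-treatment outcomes using a faithfulness assumption that excludes exact cancellations. We make no such assumption, and we determine when a cancellation can hold under all stationary processes at once.

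Our second contribution concerns remedies for selection on past shocks. Chabé-Ferret (2015) gives conditions, including linear conditional expectations, under which DiD applied symmetrically around the selection date is consistent. Bonhomme (2025) gives examples in which pre-trends are parallel and DiD is biased. Theorem 4.1 covers all fixed weights and all mechanisms based on finitely many past shocks. It concerns exact identification at fixed $T$, so it is compatible with the long-panel consistency results of Arkhangelsky and Hirshberg (2023).

Finally, we borrow several tools. The passage from sums over periodic sequences to a telescoping identity goes back to Livšic (1971). It is also standard for discrete conservation laws (Pivato, 2002; Grant and Hydon, 2013). The sufficiency half of Theorem 3.3 is the device by which Röllin (2008) removes exchangeability from Stein's method. Our construction moves probabilities along a linear dependence, as in balanced sampling (Deville and Tillé, 2004), and our lower bound fits linear recurrences, as in Prony's method. To our knowledge, the foresight thresholds are new.

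### 1.2 Notation

For a sequence $x=(x_t)_{t\in\mathbb Z}$, let $(Sx)_t=x_{t+1}$. Put $N=T-1$ and define the vector of trends
$$e(x)=(x_2-x_1,\dots,x_T-x_{T-1})\in\mathbb R^N.$$
When $x$ is clear from the context, we write $e_s=e(S^sx)$. For functions of finitely many coordinates, "a.e." refers to Lebesgue measure on those coordinates.

## 2 Setup, robust mechanisms, and examples

Units are observed in periods $1,\dots,T$. Those with $G_i=1$ are treated in period $T$, and there are no anticipation effects. Untreated outcomes follow the two-way model
$$Y_{it}(0)=\alpha_i+\lambda_t+\varepsilon_{it}.$$
The $\lambda_t$ are constants and first moments are finite. The shocks take values in an open interval $I$ containing zero.

**Assumption STAT.** Conditional on $\alpha_i$, the process $(\varepsilon_{it})_{t\in\mathbb Z}$ is strictly stationary.

**Assumption PT.** For $t=2,\dots,T$,
$$E[Y_{it}(0)-Y_{i,t-1}(0)\mid G_i=1]=E[Y_{it}(0)-Y_{i,t-1}(0)\mid G_i=0].$$

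A mechanism with memory $L\ge0$ and foresight $h\ge-1$ has the form
$$G_i=g(\alpha_i,\varepsilon_{i,1-L},\dots,\varepsilon_{i,T+h},\nu_i).$$
Here $g$ is measurable and may ignore some arguments. The vector $\nu_i$ has a fixed distribution and is independent of the fixed effect and the shocks. A noisy signal of a future shock counts as foresight, with the noise included in $\nu_i$. The case $h=-1$ is what GSW call imperfect foresight.

The mechanism is **robust** if Assumption PT holds for every distribution satisfying Assumption STAT with $p=P(G_i=1)\in(0,1)$.

Under Assumption STAT, the vector of trend differences between the groups is $E[G_ie(\varepsilon_i)]/(p(1-p))$. The numerator is zero when $p\in\{0,1\}$, and we count PT as holding in that case. By conditioning on $\alpha_i$, or taking it degenerate, we see that robustness can be checked at each value of the fixed effect separately. We therefore fix this value at $\alpha$, drop the index $i$, and define
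$$\pi(x)=P\big(g(\alpha,x_{1-L},\dots,x_{T+h},\nu)=1\big).$$
Assumption PT becomes
$$E[\pi(\varepsilon)e(\varepsilon)]=0.\tag{1}$$

The mechanism **responds to shocks** if $\pi$ is not a.e. constant. If this happens at no value of $\alpha$, it **selects on fixed effects**. It is **monotone** if $\pi$ is nondecreasing in every shock or nonincreasing in every shock. It is **deterministic** if $\pi$ takes values in $\{0,1\}$.

**Example 2.1 (Discounted outcomes).** In the spirit of Ashenfelter and Card (1985), let $G=1\{\sum_t\beta_tY_t(0)\le\kappa\}$, where the sum is finite. The weights $\beta_t\ge0$ and the threshold $\kappa$ may be any functions of $(\alpha,\nu)$. This mechanism is monotone. ∎

**Example 2.2 (A dip in earnings).** Let $G=1\{Y_{T-1}(0)-Y_{T-2}(0)\le\nu\}$. This mechanism has $h=-1$. In general it is neither monotone nor deterministic. ∎

**Example 2.3 (Symmetric selection).** Let $\pi$ be a symmetric function of $x_1,\dots,x_T$. Then (1) holds under all exchangeable shocks, as Appendix C of GSW notes for $T=2$. Thus i.i.d. processes alone cannot establish our lower bounds. ∎

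We need only small departures from i.i.d. shocks. Fix a continuous positive density $f$ on $I$ with mean zero, such as the standard normal when $I=\mathbb R$, and fix any $\delta\in(0,1)$. Let $\mathcal N_\delta$ be the class of stationary processes that

- have marginal density $f$ and absolutely continuous finite-dimensional distributions,
- have a finite range of dependence, and
- can be coupled with an i.i.d. sequence $(Z_t)$ of density $f$ so that $P(\varepsilon_t\ne Z_t)\le\delta$.

## 3 Necessary and sufficient conditions for robustness

### 3.1 A general lower bound on foresight

We first turn the moment condition into an identity that holds along every path. Let $h^+=\max(h,0)$ and $m=L+T+h^+$. A *contrast* is a linear function of $x_1,\dots,x_T$ whose coefficients sum to zero.

**Lemma 3.1 (Telescoping).** *There is a $[0,1]$-valued function $\tilde\pi$ of the same coordinates as $\pi$, equal to $\pi$ a.e. and monotone if $\pi$ is, with the following property. If $u$ is a contrast and $E[\pi(\varepsilon)u(\varepsilon)]=0$ throughout $\mathcal N_\delta$, then*
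$$H(Sx)-H(x)=\tilde\pi(x)u(x)\quad\text{for every }x\in I^{\mathbb Z},$$
*for some Lebesgue measurable function $H$ of $x_{1-L},\dots,x_{T+h^+-1}$.*

*Proof.* See Appendix A.2. ∎

**Theorem 3.1 (Necessity of selection on fixed effects).** *Let $T\ge3$, and suppose that one of the following holds:*

*(a) $h\le T-3$;*

*(b) $h\le T-2$ and $I=\mathbb R$;*

*(c) the mechanism is monotone;*

*(d) the mechanism is deterministic.*

*Then Assumption PT holds for all processes in $\mathcal N_\delta$ if and only if $\pi$ is a.e. constant. In particular, a robust mechanism cannot respond to shocks. Case (d) also holds for $T=2$.*

*Proof.* **"⟸":** The processes in $\mathcal N_\delta$ have densities and satisfy $E[e(\varepsilon)]=0$, so (1) holds.

**"⟹":** We may assume $h\ge0$. Replace $\pi$ by $\tilde\pi$ and apply Lemma 3.1 to each coordinate of $e$. We obtain an $\mathbb R^N$-valued function $H$ of $x_{1-L},\dots,x_{N+h}$ with
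$$H(Sx)-H(x)=\pi(x)e(x)\quad\text{for every }x.\tag{2}$$

*Step 1: Paths that approach a constant.* Let $Q(a)$ be the value of $H$ on the constant sequence $a$. Suppose all arguments of $H(x)$ are within $\eta$ of $a$. Set the other coordinates of $x$ equal to $a$ and apply (2) $m$ times. This gives
$$\|H(x)-Q(a)\|_\infty\le2m\eta.\tag{3}$$
Hence, for $\ell\in\mathbb R^N$ and $a\in I$,
$$\ell\cdot H(x)=\ell\cdot Q(a)\quad\text{if }\ell\cdot e_s=0\text{ for all }s\ge0\text{ and }\lim_{t\to\infty}x_t=a.\tag{4}$$
Indeed, $\ell\cdot H(S^sx)$ is constant in $s\ge0$ by (2) and converges to $\ell\cdot Q(a)$ by (3). The same conclusion holds if $\ell\cdot e_s=0$ for all $s<0$ and $\lim_{t\to-\infty}x_t=a$.

*Step 2: $Q$ is affine.* Fix $j\in\{1,\dots,N-1\}$ and points $a,a'<b$ in $I$. For small $\theta>0$, put $r=1-\theta/(b-a)$ and $r'=1-\theta/(b-a')$. Join two geometric paths:
$$x_t=\begin{cases}a+(b-a)r^t,&-2m\le t\le0,\\ a'+(b-a')(r')^t,&0\le t\le2m.\end{cases}$$
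On this range $x_t=b-\theta t+O(\theta^2)$. The path therefore lies in $I$, and its second differences are $O(\theta^2)$. By (2),
$$(H_{j+1}-H_j)(S^mx)-(H_{j+1}-H_j)(S^{-m}x)=O(\theta^2).\tag{5}$$

The value $H(S^{-m}x)$ involves only the first geometric path, so we may compute it by continuing that path forever. Along it, coordinate $j+1$ of $e$ is $r$ times coordinate $j$. By (4),
$$(H_{j+1}-rH_j)(S^{-m}x)=Q_{j+1}(a)-rQ_j(a).$$
By (3), $H_j(S^{-m}x)=Q_j(b)+O(\theta)$. Combining the two,
$$(H_{j+1}-H_j)(S^{-m}x)=Q_{j+1}(a)-Q_j(a)-\theta\,\frac{Q_j(b)-Q_j(a)}{b-a}+O(\theta^2).$$
The same expansion holds at $S^mx$ with $a'$ in place of $a$.

Substitute both expansions into (5). The terms of order one show that $Q_{j+1}-Q_j$ is constant. The terms of order $\theta$ show that the difference quotient does not depend on $a<b$. Since $b$ is arbitrary, $Q(a)=Q(0)+ca(1,\dots,1)$ for some constant $c$.

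Define
$$\bar H(x)=H(x)-Q(0)-c(x_1,\dots,x_N),\qquad\bar\pi=\pi-c.$$
These satisfy (2), and $\bar H$ vanishes on constant sequences. Since $\bar\pi$ is bounded, (4) and its backward version hold for $\bar H$ with right-hand side zero. It remains to show that $\bar\pi=0$ a.e.

*Step 3: Cases (c) and (d).* For (c), let $z_t=a$ for $t\le1$ and $z_t=b\ne a$ for $t\ge2$. Summing the first coordinate of (2) over all shifts of $z$ gives $\bar\pi(z)(b-a)=0$. Since $I$ is open, any vector of arguments of $\pi$ lies above one such step sequence and below another. Monotonicity gives $\bar\pi=0$.

Case (d) uses only (2). Let $n>m$ and extend $z\in I^n$ periodically. Summing the first coordinate of (2) over one period gives
$$\sum_{s=0}^{n-1}\big[\pi(S^sz)-\pi(S^{s+1}z)\big]z_{s+2}=0.$$
For a.e. $z$, the coefficients lie in $\{-1,0,1\}$ and $z$ satisfies no nontrivial relation with such coefficients. Hence $\pi=\pi\circ S=\dots=\pi\circ S^m$ a.e. Under i.i.d. shocks $\pi$ and $\pi\circ S^m$ are independent, so $\pi$ is a.e. constant.

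*Step 4: Fitting a recurrence.* In cases (a) and (b), $\bar H(x)$ involves no coordinate after $x_{2N-1}$. Define
$$V(x)=\operatorname{span}(e_0,\dots,e_{N-2}),\qquad \ell\cdot v=\det(e_0,\dots,e_{N-2},v).$$
The vector $\ell=\ell(x)$ is a polynomial in $x_1,\dots,x_{2N-1}$, and $V(x)=\ell^\perp$ whenever $\ell\ne0$. Let $\chi(r)=\sum_{j=1}^N\ell_jr^{j-1}$. Almost every $x$ has the following properties:

- **(G1)** The vectors $e_0,\dots,e_{N-1}$ are linearly independent.
- **(G2)** We have $\ell_1\ell_N\ne0$, and $\chi$ has no root on the unit circle.

For (G1), the determinant is a polynomial in $x$. It is nonzero at $x_t=\sum_{k=2}^{N+1}k^{-t}$, where the matrix factors into two Vandermonde matrices and an invertible diagonal matrix.

For (G2), a real polynomial with a root on the unit circle shares a root with its reversal $r^{N-1}\chi(1/r)$. The product of $\ell_1\ell_N$ and the resultant of these two polynomials is a polynomial in $x$. It is nonzero at $x_t^*=\sum_{k=2}^Nk^{-t}$, where $\chi$ is a nonzero multiple of $\prod_{k=2}^N(r-1/k)$.

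Fix $x$ satisfying (G2) and hold $\ell$ fixed. The equations $\ell\cdot e(S^sz)=0$, $s\in\mathbb Z$, form a linear recurrence of order $N$ with characteristic polynomial $(r-1)\chi(r)$. The segment $x_1,\dots,x_{2N-1}$ satisfies the equations with $0\le s\le N-2$. It therefore extends to a real two-sided solution
$$\hat x_t=a+\xi_t+\zeta_t.$$
Here $\xi$ and $\zeta$ are the solutions associated with the roots inside and outside the unit circle. Thus $\xi_t\to0$ as $t\to\infty$, and $\zeta_t\to0$ as $t\to-\infty$.

Call $x$ *good* if $\bar H(x)\in V(x)$. The next two steps show that a.e. $x$ is good.

*Step 5: Case (b).* For $n\ge2N$, define
$$x_t^{(n)}=\begin{cases}x_t,&t\le0,\\ a+\zeta_t+\xi_t1\{t\le n\},&t\ge1.\end{cases}$$
This path is admissible because $I=\mathbb R$, and $\bar H(x^{(n)})=\bar H(x)$. For large $s$,
$$\ell\cdot\bar H(S^sx^{(n)})=\ell\cdot\bar H(S^s(a+\zeta))=0,$$
by the backward version of (4). Summing (2) gives
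$$\ell\cdot\bar H(x)=-\sum_{s\ge0}\bar\pi(S^sx^{(n)})\;\ell\cdot e(S^sx^{(n)}).$$
Only the $N$ terms with $s+1\le n<s+T$ can be nonzero. Since $a+\zeta$ solves the recurrence, each is bounded by a constant times $\max_{n-N<t\le n}|\xi_t|$. Letting $n\to\infty$ shows that $x$ is good.

*Step 6: Case (a).* We first show that good sequences have positive measure. When $(x_1,\dots,x_{2N-1})$ is near the corresponding segment of $x^*$, all roots of $\chi$ lie inside the unit circle. Then $\hat x_t$ converges as $t\to\infty$. So, for some $C$, a set of segments of positive measure has $\sup_{t\ge1}|\hat x_t|\le C$.

Multiply these segments by a small constant. The roots do not change, and $(\hat x_t)_{t\ge1}$ now stays in a compact subinterval of $I$. Apply (4) to the path that equals $x_t$ for $t\le0$ and $\hat x_t$ for $t\ge1$. It follows that every $x$ with such a segment is good.

Next we use that, in case (a), $\bar H(x)$ does not involve $x_{2N-1}$. Fix all earlier coordinates. They determine $\ell_N$, which is a.e. nonzero. In that event $e_0,\dots,e_{N-2}$ and $(0,\dots,0,1)$ form a basis. Among these vectors, $x_{2N-1}$ enters only the last coordinate of $e_{N-2}$. The spaces $V(x)$ for two different values of $x_{2N-1}$ therefore intersect in $\operatorname{span}(e_0,\dots,e_{N-3})$, where an empty span is $\{0\}$. If $x$ is good for two such values, then
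$$\bar H(S^{-1}x)=\bar H(x)-\bar\pi(S^{-1}x)e_{-1}\in\operatorname{span}(e_{-1},\dots,e_{N-3})=V(S^{-1}x).$$

Thus, if $S^{-1}x$ is not good, at most one value of $x_{2N-1}$ makes $x$ good. Let $Z$ be i.i.d. with density $f$, and let $B_s$ be the event that $S^sZ$ is not good. By Fubini's theorem, $B_{s-1}\subseteq B_s$ up to a null set. For large $s$, the events $B_0$ and $B_s$ are independent, so
$$P(B_0)=P(B_0\cap B_s)=P(B_0)^2.$$
We have shown that $P(B_0)<1$. Hence $P(B_0)=0$.

*Step 7: Conclusion.* For a.e. $x$, every shift is good and satisfies (G1). Let $1\le j\le N-1$. By (2), $\bar H(x)-\bar H(S^{-j}x)$ is a combination of $e_{-j},\dots,e_{-1}$. Since $S^{-j}x$ is good,
$$\bar H(x)\in\operatorname{span}(e_{-j},\dots,e_{N-2-j}).\tag{6}$$
Suppose that $\bar H(x)\in\operatorname{span}(e_0,\dots,e_{N-1-j})$, as is true for $j=1$. The vectors $e_{-j},\dots,e_{N-1-j}$ form a basis, so (6) forces $\bar H(x)\in\operatorname{span}(e_0,\dots,e_{N-2-j})$. Induction up to $j=N-1$ gives $\bar H=0$ a.e. Then (2) gives $\bar\pi=0$ a.e. ∎

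### 3.2 What if units look further ahead?

One more period of foresight reverses the conclusion.

**Theorem 3.2 (Sharpness).** *Let $T\ge3$. Suppose that $I$ is bounded and $h=T-2$, or that $I=\mathbb R$ and $h=T-1$. Then some robust mechanism with memory $T-1$ and $1/4\le\pi\le3/4$ responds to shocks.*

*Proof.* Suppose that $c_0,\dots,c_N$ are bounded measurable functions with $\sum_{s=0}^Nc_s(x)e_s=0$ for every $x$. For small $\kappa>0$, put
$$\pi(x)=\frac12+\kappa\sum_{s=0}^Nc_s(S^{-s}x),\tag{7}$$
and let $G=1\{\nu\le\pi(\varepsilon)\}$ with $\nu$ uniform on $[0,1]$. Under any stationary process,
$$E[\pi(\varepsilon)e(\varepsilon)]=\kappa\,E\Big[\sum_{s=0}^Nc_s(\varepsilon)e(S^s\varepsilon)\Big]=0.$$

To choose the $c_s$, fix $b\in I\setminus\{0\}$ and let
$$B=\{x:\ |x_t|<\eta\text{ for }2\le t\le T,\ \ |x_{T+1}-b|<\eta\}.$$
If $I=\mathbb R$, also require $|x_t|<|b|+1$ for $1\le t\le T+N$. In both cases $x_1,\dots,x_{T+N}$ are bounded on $B$, uniformly in $\eta$.

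The matrix with rows $e_1,\dots,e_N$ has $(s,j)$ entry $x_{s+j+1}-x_{s+j}$. On $B$, this entry is $O(\eta)$ if $s+j\le N$, is $b+O(\eta)$ if $s+j=N+1$, and is bounded otherwise. The determinant is therefore $\pm b^N+O(\eta)$. Fix a small $\eta$ and set $c_0=1_B$. Cramer's rule gives bounded functions $c_1,\dots,c_N$ of $x_1,\dots,x_{T+N}$ that vanish off $B$ and satisfy the required identity.

The terms of (7) with $s\ge1$ use dates from $1-N$ to $T+N-1$. The term with $s=0$ uses dates up to $T+1\le T+N-1$ if $I$ is bounded, and up to $T+N$ if $I=\mathbb R$. This gives the stated memory and foresight.

Finally, $\pi=1/2$ when all its arguments are near zero. If $x_{T+1}$ is instead near $b$, then $\pi=1/2+\kappa$. So $\pi$ is not a.e. constant. ∎

**Example 3.1 (Three periods).** Let $T=3$, $d_t=x_t-x_{t-1}$, and $D_t=d_t^2+\dots+d_{t+3}^2$. With $0/0=0$, set
$$\pi=\frac12+\frac16\left[\frac{d_3d_5-d_4^2}{D_2}+\frac{d_2d_3-d_1d_4}{D_1}+\frac{d_0d_2-d_1^2}{D_0}\right].$$
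Each ratio lies in $[-1,1]$. The rule has the form (7) because
$$(d_3d_5-d_4^2)e_0+(d_3d_4-d_2d_5)e_1+(d_2d_4-d_3^2)e_2=0.$$
It depends on all three shocks in the panel, yet both trends are parallel under every stationary process. It also uses $x_5$. By Theorem 3.1(b), no robust rule on the real line that responds to shocks can stop at $x_4$. ∎

### 3.3 The two-period design

With two periods, Step 2 is unavailable and exceptions appear at $h=0$.

**Theorem 3.3 (Two periods).** *Let $T=2$ and $h\le0$. Assumption PT holds for all processes in $\mathcal N_\delta$ if and only if, for some measurable $q:I\to[0,1]$,*
$$\pi(x)=\int_0^1q\big((1-\theta)x_1+\theta x_2\big)\,d\theta\quad\text{a.e.}\tag{8}$$
*If (8) holds everywhere, the mechanism is robust. If $h=-1$, (8) forces $\pi$ to be a.e. constant.*

*Proof.* **"⟸":** Let $Q$ be an antiderivative of $q$. Then $\pi(x)(x_2-x_1)=Q(x_2)-Q(x_1)$, which has mean zero under stationarity.

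**"⟹":** Lemma 3.1 gives a function $H$ of $x_{1-L},\dots,x_1$. Continue $x$ after date 1 with the constant value $x_1$. All later trends vanish, so $H(x)=Q(x_1)$, with $Q$ defined as in Step 1. Hence
$$\tilde\pi(x)(x_2-x_1)=Q(x_2)-Q(x_1).$$
The difference quotients of $Q$ lie in $[0,1]$, so (8) holds with $q=Q'$. If $\tilde\pi$ does not involve $x_2$, the same identity makes $Q$ affine. ∎

Units must thus act as if they select on a weighted average of the two shocks, with a uniformly distributed weight. An example is
$$G=1\{(\varepsilon_1+\beta\varepsilon_2)/(1+\beta)\le\kappa\},$$
where $\beta/(1+\beta)$ is uniform and independent of the shocks. The symmetric rule with $\beta=1$ and a fixed $\kappa\in I$ is not robust, by Theorem 3.1(d). Exchangeability in Appendix C of GSW therefore cannot be replaced by stationarity.

### 3.4 Extensions and scope

**Remark 3.1 (Other designs).** If only the last trend in a longer panel must be parallel and $h\le0$, Theorem 3.3 applies with the earlier shocks counted as memory. Under staggered adoption, equal trends for all cohorts in all periods require (1) for each cohort's adoption probability. Theorem 3.1 then applies cohort by cohort. ∎

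**Remark 3.2 (Limits of the results).** We hold the mapping from shocks to treatment fixed as the process varies. Rules that are re-optimized for each process, such as rational-expectations rules, are not covered. Neither are rules with infinite memory. Theorem 3.1 shows that some trend is not parallel, without locating the violation or bounding its size. The next section addresses these two questions under imperfect foresight. ∎

## 4 The bias of DiD under imperfect foresight

### 4.1 Time weights and pre-trends

For weights $w_1,\dots,w_{T-1}$ that sum to one, define
$$\operatorname{DiD}_w=E\Big[Y_T-\sum_{t<T}w_tY_t\,\Big|\,G=1\Big]-E\Big[Y_T-\sum_{t<T}w_tY_t\,\Big|\,G=0\Big].$$
Negative weights are allowed. The family includes symmetric DiD, DiD relative to the pre-treatment average, and extrapolation of group-specific linear trends. The target is $\operatorname{ATT}=E[Y_T(1)-Y_T(0)\mid G=1]$.

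**Theorem 4.1 (Weights and pre-trends).** *Let $T\ge2$, $I=\mathbb R$, and $h=-1$. Suppose that the mechanism responds to shocks.*

*(i) For every $w$, some process in $\mathcal N_\delta$ has $\operatorname{DiD}_w\ne\operatorname{ATT}$.*

*(ii) Suppose that all pre-trends are parallel under i.i.d. shocks with density $f$. Then some process in $\mathcal N_\delta$ keeps all pre-trends exactly parallel and violates parallel trends in period $T$.*

*Proof.* See Appendix A.3. ∎

### 4.2 The size of the bias

Let $\operatorname{DiD}$ denote the usual estimand, with $w_{T-1}=1$.

**Proposition 4.1 (Worst-case bias).** *Suppose that $\pi$ depends only on the last $k$ pre-treatment shocks. Let $[a,b]\subset I$, and let $\Omega>0$ be the difference between the supremum and infimum of $\pi$ on $[a,b]^k$. Then*
$$\sup|\operatorname{DiD}-\operatorname{ATT}|\ge\frac{(b-a)\,\Omega}{2k},$$
*where the supremum is over all stationary processes with values in $[a,b]$ and $p\in(0,1)$. For every $k$, there is a mechanism with $\Omega=1/2$ for which the supremum is at most $6(b-a)\Omega/k$.*

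*Proof.* See Appendix A.4. ∎

## 5 Implications for empirical practice

The following conclusions apply to the two-way model with a fixed mechanism based on finitely many shocks.

**Stationarity supports only selection on fixed effects at ordinary horizons.** Suppose at least one pre-trend is also to be parallel, and units use no shocks dated after the panel. Then no functional form for selection on shocks makes stationarity sufficient. A justification of DiD must exclude such selection or assume more about the shocks.

**Longer panels exclude more foresight.** From three periods onward, each additional period raises the required foresight by exactly one. Monotone rules, including selection on discounted earnings, fail at every finite horizon.

**The choice of base period is no substitute for assumptions on the shocks.** When units respond only to past shocks with unrestricted range, every fixed set of time weights is biased under some stationary process.

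## Appendix A: Proofs of the remaining results

### A.1 Auxiliary lemmas

Let $E_0$ denote expectation under i.i.d. shocks with density $f$. For a function $F$ of $m$ consecutive coordinates, let $K_F$ be the sum of the $m$ shifts of $F$ whose window contains date 0. It is a function of $x_0$ and $x^\circ=(x_t)_{0<|t|<m}$.

Let $\Psi$ be the linear span of the products $A(x_0)B(x^\circ)$, where $A$ and $B$ are bounded and measurable and $E_0A=E_0B=0$.

**Lemma A.1.** *For each $\psi\in\Psi$ with $|\psi|\le1$, some process in $\mathcal N_\delta$ satisfies*
$$E[F(\varepsilon)]=E_0[F]+\frac{\delta}{2m-1}E_0[\psi K_F]$$
*for all measurable functions $F$ of $m$ consecutive coordinates with at most linear growth.*

*Proof.* Take an i.i.d. sequence $Z$ with density $f$ and an independent sequence of i.i.d. uniform variables $U_t$. Mark date $t$ if $U_t$ is the largest $U_s$ with $|s-t|<m$. Each date is marked with probability $1/(2m-1)$, and marks are at least $m$ apart.

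At each marked date $t$, independently with probability $\delta$, redraw the entry. Use the density $(1+\psi)f$, where $\psi$ is evaluated at the new value and the neighbors of $t$ within distance $m-1$. Those neighbors are unmarked and so are unchanged.

The resulting process is stationary, has a finite range of dependence, and has joint densities. Given the marks, the $2m-1$ entries centered at a mark have density $1+\delta\psi$ relative to the i.i.d. law. Since $\psi$ integrates to zero over $x^\circ$, the marginal density remains $f$.

A window of length $m$ contains at most one mark, and it has the i.i.d. law if it contains none. Summing over the $m$ possible positions of the mark gives the formula. ∎

We now define $\tilde\pi$. Let $\pi_r(x)$ be the Lebesgue average of $\pi$ over the cube of radius $r$ around its arguments. This is defined for all small $r$. Fix a Banach limit, and let $\tilde\pi(x)$ be its value on the sequence $(\pi_{1/j}(x))_j$.

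A Banach limit is linear and positive, ignores initial terms, and agrees with ordinary limits. Thus $\tilde\pi$ is $[0,1]$-valued and inherits monotonicity. By the Lebesgue differentiation theorem, $\tilde\pi=\pi$ a.e.

**Lemma A.2.** *Let $u$ be a contrast and $F=\pi u$. If $E_0[\psi K_F]=0$ for all $\psi\in\Psi$, then a function $H$ as in Lemma 3.1 exists.*

*Proof.* The function
$$K_F-E_0[K_F\mid x_0]-E_0[K_F\mid x^\circ]+E_0K_F$$
is orthogonal to every product of a bounded function of $x_0$ and a bounded function of $x^\circ$. It is therefore zero, so $K_F=k(x_0)+k^\circ(x^\circ)$ a.e. for integrable $k$ and $k^\circ$.

Let $n\ge2m-1$, extend $z\in I^n$ periodically, and put $C(z)=\sum_{s=0}^{n-1}F(S^sz)$. The terms that involve $z_j$ sum to $K_F(S^jz)$. Hence, for each $j$, the function $C(z)-\sum_tk(z_t)$ agrees a.e. with a function that does not involve $z_j$. It is therefore a.e. equal to a constant $\gamma$.

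Because $u$ is a contrast, $C=O(r)$ on the cube of radius $r$ around $(a,\dots,a)$. Average over this cube and let $r\to0$. We get $\gamma+nk(a)=0$ at every Lebesgue point of $k$. Thus $C=0$ a.e.

Now average $C=0$ over a small cube around an arbitrary $z\in I^n$. Since $\pi$ is bounded and $u$ is linear,
$$\sum_{s=0}^{n-1}\pi_r(S^sz)\,u(S^sz)=O(r).$$
Taking the Banach limit shows that $\tilde F=\tilde\pi u$ sums to zero over a period of every such sequence. A finitely supported sequence can be placed inside a long period, and $\tilde F$ vanishes on the zero sequence. Therefore
$$\sum_{s\in\mathbb Z}\tilde F(S^sz)=0\quad\text{for every finitely supported }z.\tag{9}$$

Relabel the window of $\tilde F$ as $1,\dots,m$. Given $x$, let $z$ equal $x$ on $1,\dots,m-1$ and zero elsewhere. By (9), we may define
$$H(x)=\sum_{s<0}\tilde F(S^sz)=-\sum_{s\ge0}\tilde F(S^sz).$$
Apply (9) to the sequence that equals $x$ on $1,\dots,m$ and zero elsewhere. The terms with $s<0$ sum to $H(x)$, the term with $s=0$ is $\tilde F(x)$, and the remaining terms sum to $-H(Sx)$. This is the required identity.

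Finally, $H(S^mx)-H(x)=\sum_{s=0}^{m-1}\tilde F(S^sx)$ is Lebesgue measurable. The two terms on the left involve disjoint coordinates, so $H$ is Lebesgue measurable by Fubini's theorem. ∎

### A.2 Proof of Lemma 3.1

The i.i.d. process belongs to $\mathcal N_\delta$, so $E_0[\pi u]=0$. Lemma A.1 then gives $E_0[\psi K_{\pi u}]=0$ whenever $\psi\in\Psi$ and $|\psi|\le1$. By scaling, this holds on all of $\Psi$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 4.1

Let $u=x_T-\sum_{t<T}w_tx_t$. We first show that $\tilde\pi$ is constant if some function $H$ of $x_{1-L},\dots,x_{T-1}$ satisfies
$$H(Sx)=H(x)+\tilde\pi(x)u(x)\quad\text{for every }x.\tag{10}$$
Let $t_0$ be the first date with $w_{t_0}\ne0$. Neither $H$ nor $\tilde\pi$ involves $x_T$. So $H\circ S$ is affine in $x_T$ with slope $\tilde\pi$.

Suppose $H$ involves no date before $j$, as is true for $j=1-L$. Then $H\circ S$ involves no date up to and including $j$, and neither does its slope $\tilde\pi$. If $j<t_0$, then $u$ does not involve $x_j$, so by (10) neither does $H$. By induction, $H\circ S$ and $\tilde\pi$ involve no date up to and including $t_0$. Equation (10) now gives
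$$w_{t_0}\tilde\pi=H|_{x_{t_0}=1}-H|_{x_{t_0}=0}.\tag{11}$$

Suppose $\tilde\pi$ is not constant, and let $j>t_0$ be the last date on which it depends. The function $H$ is trivially affine in $x_T$. If $H$ is affine in $x_t$ for some $t>j$, then (10) makes $H\circ S$ affine in $x_t$. This means that $H$ is affine in $x_{t-1}$. By downward induction, $H$ is affine in $x_j$, and by (11) so is $\tilde\pi$. A bounded affine function on $\mathbb R$ is constant, which contradicts the choice of $j$.

**(i)** The bias of $\operatorname{DiD}_w$ is $E[\pi u]/(p(1-p))$, and the numerator vanishes when $p\in\{0,1\}$. If it vanished throughout $\mathcal N_\delta$, Lemma 3.1 would give (10). Then $\pi$ would be a.e. constant.

**(ii)** The vectors $E_0[\psi K_{\pi e}]$, $\psi\in\Psi$, form a subspace $W\subseteq\mathbb R^N$. Suppose some $v\perp W$ has $v_N\ne0$. Then $u=v\cdot e/v_N$ has the form above, and Lemma A.2 gives (10), which is impossible. Hence $W$ contains $(0,\dots,0,1)$.

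Choose $\psi\in\Psi$ with $|\psi|\le1$ that yields a nonzero multiple of this vector. By Lemma A.1, the processes associated with $\psi$ and $-\psi$ both leave the first $N-1$ coordinates of $E[\pi e]$ at zero. They give different values to the last coordinate, so at least one of these values is nonzero. ∎

### A.4 Proof of Proposition 4.1

Let $F(x)=\pi(x)(x_T-x_{T-1})$, a function of $k+1$ consecutive shocks. For blocks $A,B\in[a,b]^k$, let $\sigma(A,B)$ be the sum of $F$ over the $k$ windows in the concatenation $AB$. Let $\mathbf a$ and $\mathbf b$ be the constant blocks with entries $a$ and $b$. Only the first window contributes to $\sigma(A,\mathbf a)$ and to $\sigma(A,\mathbf b)$, so
$$\sigma(A,\mathbf b)-\sigma(A,\mathbf a)=(b-a)\pi(A).$$

Repeat each of the words $\mathbf aA\mathbf bB$, $\mathbf aA$, and $\mathbf bB$ periodically, with a uniformly random phase. This gives three stationary processes. Let $F_1,F_2,F_3$ be the corresponding expectations of $F$. Then
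$$4kF_1-2kF_2-2kF_3=(b-a)\big(\pi(A)-\pi(B)\big).$$
At least one $|F_j|$ is therefore at least $(b-a)|\pi(A)-\pi(B)|/(8k)$. When $F_j\ne0$ we have $p\in(0,1)$, and the bias is $F_j/(p(1-p))$. The lower bound follows from $p(1-p)\le1/4$ on taking the supremum over $A$ and $B$.

For the upper bound, let $c=(a+b)/2$. Let $J$ indicate that at least one of the last $k$ pre-treatment shocks is below $c$, and set $\pi=1/4+J/2$. Then $\Omega=1/2$ and $p(1-p)\ge3/16$. By stationarity,
$$E[F(\varepsilon)]=-E\big[(\pi(\varepsilon)-\pi(S^{-1}\varepsilon))(\varepsilon_{T-1}-c)\big].$$
Once $J$ switches on along a path, it stays on for at least $k$ periods. The probability that it switches on at a given date is thus at most $1/(k+1)$. The probability that it switches off is the same. Hence $|E[F(\varepsilon)]|\le(b-a)/(2(k+1))$, and the absolute bias is at most
$$\frac{8(b-a)}{3(k+1)}\le\frac{6(b-a)\,\Omega}{k}.$$
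∎
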